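# On the Optimality of Chebyshev Inference for the Intensity of Non-Internally Correlated Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point process is non-internally correlated (NIC) when its first two moment measures are those of a Poisson process. This article determines, up to constants, how well the intensity can be tested and estimated when nothing else is known about the process. Optimal procedures come from a single weighted sum of squares of empirical orthonormal coefficients, controlled by Chebyshev's inequality.

For an arbitrary set of alternatives bounded by a constant multiple of the null intensity, the minimax testing error is given by one spectral quantity. For intensities at most twice a reference measure, the same quantity gives the minimax estimation error within absolute constants, in every seminorm and over every class that is convex and symmetric about the reference. It also decides which rates can be attained adaptively over nested families of such classes. For binned data with expected counts at least one, every non-randomized confidence set with error probability below 1/33 contains a Chebyshev set shrunk by a fixed factor. Applications are given to half-spaces, convex sets, boxes and Hölder classes.

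**keywords.** Adaptation, Chebyshev's inequality, intensity, minimax risk, non-internally correlated point processes, sure inference.

## 1. Introduction

The subject of this article is inference on the intensity of a point process from one trajectory. All that is assumed is that counts in disjoint sets are uncorrelated, each with variance equal to its mean. These are the NIC processes, under Assumption A, of de Miranda and Morettin (2006). Those authors estimate the intensity by a wavelet series and attach to it "sure" intervals, which rest on Chebyshev's inequality instead of a sampling distribution. They remark that such intervals are very conservative.

NIC processes can be far from Poisson; see Baddeley and Silverman (1984). Optimal procedures are known for many Poisson problems (Reynaud-Bouret, 2003; Reynaud-Bouret and Rivoirard, 2010; Fromont et al., 2011), and for densities under mixing or weak dependence (Lerasle, 2009; Gannaz and Wintenberger, 2010). Their assumptions do not cover the NIC class.

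We ask whether any method, however it uses the pattern of points, can improve on Chebyshev's inequality for this class. In the settings below, none can do so by more than a constant. Write the intensity as $(1+h)\Lambda$ for a reference measure $\Lambda$. For a set $\mathcal H$ of perturbations put

$$D(\mathcal H)=\inf_\nu\ \sup_{\int f^2d\Lambda\le1}\ E_{h\sim\nu}\Big(\int hf\,d\Lambda\Big)^2,\tag{1}$$

where $\nu$ runs over the finitely supported probability measures on $\mathcal H$. We prove the following.

- **Tests.** For any set $\mathcal H$ of functions with $-1\le h\le B$, the minimax error in testing $h=0$ against $\mathcal H$ is of order $\min\{1,1/D(\mathcal H)\}$, with constants depending only on $B$ (Theorem 5.1).
- **Confidence sets.** If the intensities have bounded ratios and the error probability is small, every sure confidence set is matched, against all alternatives at once, by a Chebyshev set using a constant multiple of the exposure (Corollary 5.2). For binned data with means at least one, a domination holds trajectory by trajectory (Theorem 5.3).
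- **Estimation.** For $|h|\le1$ and any seminorm, $D$ determines the accuracies attainable over any symmetric convex class, or simultaneously over a nested family of them (Theorem 6.1). Over such a class testing is as hard as estimation (Corollary 6.2). A companion formula gives the minimax mean square error (Theorem 6.3).

The formulas can be evaluated. Take an intensity bounded by $2n$ on $[0,1]^d$ and a fixed confidence level of at least $3/4$. The best possible uniform error for the expected counts is of order $n^{d/(d+1)}$ over half-spaces ($d\ge2$) and $\sqrt n(\log n)^d$ over boxes. For Poisson processes both are $\sqrt n$.

Several ideas come from earlier work. Sharp Chebyshev bounds for unrestricted random vectors, through quadratic majorants, go back to Marshall and Olkin (1960); see also Vandenberghe et al. (2007). Our duality lemma is a form of the domination argument of Pietsch (1967). Donoho (1994) described the minimax risk for one linear functional in Gaussian noise by a modulus of continuity, and Corollary 6.2 replaces his single perturbation by a random one. Juditsky and Nemirovski (2018) treat noise of bounded covariance, for a structured family of sets and norms and up to logarithmic factors. Minimizing a complexity over a confidence region is an idea of Nemirovski (1985).

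The lower bounds require a simple point process with exactly the Poisson moments of order two that often behaves like a prescribed Cox process. The realizability theorem of Kuna et al. (2007) needs a small integral of $|g-1|$, where $g$ is the pair correlation, and this fails here. We use instead a Gaussian thinning. It draws on the sign correlations of Krivine (1979) and on the role of an inverse Gram matrix in the balanced designs of Harshaw et al. (2024).

Section 2 collects background, and Section 3 defines the model and the Chebyshev statistics. Section 4 constructs the least favourable processes. Tests and confidence sets are treated in Section 5, estimation in Section 6 and applications in Section 7. Section 8 has some further comments.

## 2. Background

**2.1. Notation.** Throughout, $\Lambda$ is a finite non-atomic measure on a standard Borel space $\mathcal X$. The inner product of $L^2(\Lambda)$ is $\langle\cdot,\cdot\rangle$, and $h\otimes h$ is the operator $f\mapsto\langle h,f\rangle h$. A *prior* is a finitely supported probability measure. Thus (1) reads $D(\mathcal H)=\inf_\nu\|E_\nu h\otimes h\|_{op}$. This makes sense in any Hilbert space, and we set $D(\emptyset)=\infty$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

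**2.2. Point processes.** A point process $N$ has intensity $\Lambda$ and pair correlation $g$ if $EN=\Lambda$ and, for $F\ge0$,

$$E\sum_{x\ne y\in N}F(x,y)=\iint Fg\,d\Lambda\,d\Lambda .$$

When laws with the same intensity are mixed, their pair correlations mix linearly.

For bounded $h\ge-1$ let $\Pi_h$ be the Poisson law with intensity $(1+h)\Lambda$. If $h$ is random with $Eh=0$, the Cox law $E\,\Pi_h$ has intensity $\Lambda$ and pair correlation $1+Eh(x)h(y)$.

We use two classical facts. The first is the Mecke formula (Last and Penrose, 2017). For a Poisson process $\xi$ of intensity $\mu$,

$$E\sum_{x\ne y\in\xi}F(x,y,\xi)=\iint EF(x,y,\xi+\delta_x+\delta_y)\,\mu(dx)\mu(dy).$$

The second is Sheppard's formula. Two centred jointly Gaussian variables with correlation $r$ are both positive with probability $\frac14(1+\frac2\pi\arcsin r)$.

**2.3. Kernels.** A *kernel* is a function $C(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a bounded measurable map into a separable Hilbert space. Put

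$$\|C\|_*=\max\Big\{\sup_xC(x,x),\ \|C\|_{op}\Big\}.$$

Here $\|C\|_{op}$ is the norm of the integral operator on $L^2(\Lambda)$. It equals the norm of $\int\phi\otimes\phi\,d\Lambda$. Sums, series with summable norms and bounded measurable averages of kernels are kernels, and $\|\cdot\|_*$ is subadditive. Each of the following is also a kernel.

- **(K1)** $s(x)s(y)C(x,y)$, with norm at most $\|s\|_\infty^2\|C\|_*$.
- **(K2)** $\langle\phi(x),A\phi(y)\rangle$ for an operator $0\preceq A\preceq bI$, with norm at most $b\|C\|_*$.
- **(K3)** The pointwise product $CC'$ of two kernels, with norm at most $\|C\|_*\|C'\|_*$.

For (K3), write $C'(x,y)=\sum_is_i(x)s_i(y)$. The quadratic form of $CC'$ at $f$ is then $\sum_i\langle fs_i,C(fs_i)\rangle\le\|C\|_{op}\int f(x)^2C'(x,x)\,\Lambda(dx)$.

## 3. Assumptions and Chebyshev Statistics

**3.1. Assumptions.**

**Definition 3.1.** *A point process is NIC if its pair correlation is $1$. We write $\mathrm{NIC}_h$ for the set of NIC laws with intensity $(1+h)\Lambda$.*

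Equivalently, $\operatorname{Var}\int f\,dN=\int f^2\,dEN$ for all $f\in L^2(EN)$. A test or confidence set is *sure* at a given level if it has that level under every NIC law with the intensity concerned. Tests and estimators may be randomized.

Our upper bounds use only the inequality $\operatorname{Var}\int f\,dN\le\int f^2\,dEN$. They therefore hold for every process that satisfies it.

**3.2. Chebyshev statistics.** Let $\mathcal Q$ be the set of positive semidefinite operators of trace at most one. Each $Q\in\mathcal Q$ has the form $\sum_jw_j\varphi_j\otimes\varphi_j$, with $\varphi_j$ orthonormal, $w_j\ge0$ and $\sum w_j\le1$. Put $|h|_Q^2=\langle h,Qh\rangle$.

**Definition 3.2.** *The Chebyshev statistic associated with $Q$ is*

$$T(h)=\sum_jw_j\big(\hat\beta_j-\beta_j(h)\big)^2,\qquad\hat\beta_j=\int\varphi_j\,dN,\quad\beta_j(h)=\int\varphi_j(1+h)\,d\Lambda .$$

If $N$ has a law in $\mathrm{NIC}_h$, then

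$$E\,T(h)\le\sup(1+h).\tag{2}$$

By the triangle inequality,

$$\big|\sqrt{T(g)}-\sqrt{T(h)}\big|\le|g-h|_Q\le\sqrt{T(g)}+\sqrt{T(h)}.\tag{3}$$

The next lemma selects the basis and the weights.

**Lemma 3.3.** *Let $\mathcal H$ be a subset of a separable Hilbert space and let $c:\mathcal H\to\mathbb R$. Suppose that $\|E_\nu h\otimes h\|_{op}\ge E_\nu c(h)$ for every prior $\nu$ on $\mathcal H$. Then some $Q\in\mathcal Q$ satisfies $|h|_Q^2\ge c(h)$ for all $h\in\mathcal H$. In particular, some $Q\in\mathcal Q$ satisfies $|h|_Q^2\ge D(\mathcal H)$ on $\mathcal H$.*

**Proof** We have $\|E_\nu h\otimes h\|_{op}=\max_{Q\in\mathcal Q}E_\nu|h|_Q^2$. For finite $\mathcal H$, apply the minimax theorem in its linear span to $E_\nu(|h|_Q^2-c(h))$.

In general, $\mathcal Q$ is weak* compact in the dual of the compact operators, and $Q\mapsto|h|_Q^2$ is weak* continuous. The closed sets $\{Q:|h|_Q^2\ge c(h)\}$ have the finite intersection property, so they have a common point. ■

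Integrating the last inequality of the lemma shows that $D(\mathcal H)\le\|Eh\otimes h\|_{op}$ for every bounded random element of $\mathcal H$, finitely valued or not.

## 4. Least Favourable Processes

A Cox process has too much variance to be NIC. We will cancel the excess by mixing it with a repulsive process. We first obtain the required pair correlation approximately.

**Lemma 4.1.** *Let $C$ be a kernel with $\|C\|_*\le\eta\le1/2$, and let $\sigma=\pm1$. There is a point process with intensity $\Lambda$ and pair correlation*

$$1+\sigma\tfrac2\pi\,(C+P-P'),$$

*where $P$ and $P'$ are kernels of norm at most $5\eta^2$.*

**Proof** Let $\xi$ be Poisson with intensity $2\Lambda$, and let $G_\xi=(C(x,y))_{x,y\in\xi}$. Given $\xi$, draw a centred Gaussian vector with covariance $(I+G_\xi)^\sigma$, and keep the points whose coordinate is positive. Each point is kept with probability $1/2$, so the intensity is $\Lambda$.

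We compute the correlation between the coordinates $x$ and $y$ for the configuration $\xi+\delta_x+\delta_y$. Put $S_\xi=\sum_{z\in\xi}\phi(z)\otimes\phi(z)$ and define

$$u=C\quad\text{if }\sigma=1,\qquad u(x,y)=\langle\phi(x),(I+S_\xi)^{-1}\phi(y)\rangle\quad\text{if }\sigma=-1.$$

Let $U$ be the $2\times2$ matrix of $u$ on $\{x,y\}$. If $\sigma=1$, the two coordinates have covariance $I+U$. If $\sigma=-1$, their covariance is the inverse of a Schur complement of $I+G_{\xi+\delta_x+\delta_y}$. That complement is $I+U$, because

$$C(x,y)-C(x,\xi)(I+G_\xi)^{-1}C(\xi,y)=u(x,y)$$

by the Woodbury identity. In both cases the correlation is $\sigma\tilde u(x,y)$, where

$$\tilde u(x,y)=s(x)s(y)u(x,y),\qquad s(x)=(1+u(x,x))^{-1/2}.$$

By the formulas of Mecke and Sheppard, the pair correlation is $1+\sigma\frac2\pi E\arcsin\tilde u$.

It remains to compare $E\arcsin\tilde u$ with $C$. By (K1) and (K2), both $u$ and $\tilde u$ have norm at most $\eta$. There are three error terms.

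(a) The function $\arcsin z-z$ is a power series in $z^3,z^5,\dots$ whose coefficients are positive and sum to $\pi/2-1$. By (K3), $\arcsin\tilde u-\tilde u$ is a kernel of norm at most $\eta^3$.

(b) Write $s=1-\eta r$, so that $0\le r\le1/2$. Then

$$\tilde u-u=\big[\eta+(\eta+\eta^2)r(x)r(y)\big]u-\eta\,(1+r(x))(1+r(y))\,u .$$

By (K1) this is a difference of two kernels, of norms at most $\frac{11}8\eta^2$ and $\frac94\eta^2$.

(c) If $\sigma=-1$, then

$$0\preceq E[I-(I+S_\xi)^{-1}]\preceq ES_\xi=2\int\phi\otimes\phi\,d\Lambda\preceq2\eta I.$$

By (K2), $C-Eu$ is a kernel of norm at most $2\eta^2$. If $\sigma=1$ it is zero.

Average (a) and (b) over $\xi$ and collect the positive and negative terms. This gives $\|P\|_*\le2\eta^2$ and $\|P'\|_*\le5\eta^2$. ■

The error has the same form as the target and is of second order. It can therefore be removed by iteration.

**Proposition 4.2.** *If $C$ is a kernel with $\|C\|_*\le1/128$, there is a point process with intensity $\Lambda$ and pair correlation exactly $1-C$.*

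**Proof** Let $\eta=1/20$, and let $\mathcal E$ be the set of differences of two kernels of norm at most $\eta$. Call a function $R$ realizable if $1+R$ is the pair correlation of a process with intensity $\Lambda$.

Take $W=C_1-C_2\in\mathcal E$. Mix with equal weights the processes of Lemma 4.1 for $(C_1,+1)$ and $(C_2,-1)$. We obtain a realizable $R$ such that $W-\pi R$ is a difference of two kernels of norm at most $10\eta^2=\eta/2$. Hence $W=\pi R+W_1/2$ with $W_1\in\mathcal E$.

Repeat this with $W_1$, and so on. The elements of $\mathcal E$ are uniformly bounded, so $W=\pi\sum_{j\ge0}2^{-j}R_j$ with every $R_j$ realizable. The mixture with weights $2^{-j-1}$ realizes $W/(2\pi)$. Finally, $-2\pi C\in\mathcal E$ because $2\pi/128<1/20$. ■

**Proposition 4.3.** *Let $h\ge-1$ be a bounded, finitely valued random function with $Eh=0$, and put $C(x,y)=Eh(x)h(y)$. If $0<a<1$ and*

$$\frac a{1-a}\,\|C\|_*\le\frac1{128},$$

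*then some law $\mathbb P\in\mathrm{NIC}_0$ satisfies $\mathbb P\ge a\,E\,\Pi_h$.*

**Proof** Give weight $a$ to the Cox law, whose pair correlation is $1+C$. Give weight $1-a$ to a process with pair correlation $1-\frac a{1-a}C$, which exists by Proposition 4.2. The mixture has intensity $\Lambda$ and pair correlation $1$. ■

## 5. Sure Tests and Confidence Sets

**5.1. Tests.** The set of alternatives in the next theorem need not be convex, symmetric or smooth.

**Theorem 5.1.** *Let $B\ge1$, let $\mathcal H$ be a non-empty set of functions with $-1\le h\le B$, and put $D=D(\mathcal H)$.*

(i) *Let $0<D_0\le D$. There is a Chebyshev statistic such that the test which rejects when $T(0)\ge D_0/4$ has size at most $4/D_0$ on $\mathrm{NIC}_0$. Its error of the second kind is at most $4(1+B)/D_0$ on $\mathrm{NIC}_h$, for every $h\in\mathcal H$.*

(ii) *Suppose a test has power at least $1/2$ at the Poisson law $\Pi_h$ for every $h\in\mathcal H$. Then its size on $\mathrm{NIC}_0$ is at least $1/(1024\max\{B^2,D\})$.*

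*Consequently the minimax sum of the two error probabilities is of order $\min\{1,1/D\}$, with constants depending only on $B$.*

**Proof** (i) Take $Q$ from Lemma 3.3. The bound on the size follows from (2) and Markov's inequality. If $h\in\mathcal H$ and $T(0)<D_0/4$, then (3) gives $T(h)>D_0/4$. Now apply (2) again.

(ii) Let $h$ be drawn from a prior on $\mathcal H$, and put $m=\max\{B^2,\|Eh\otimes h\|_{op}\}$. Independently of $h$, let $h'=h$ with probability $1/(B+1)$, and let $h'=-h/B$ otherwise. Then $h'\ge-1$ and $Eh'=0$. The kernel of $h'$ is $B^{-1}Eh(x)h(y)$, of norm at most $m/B$.

Apply Proposition 4.3 to $h'$ with $a/(1-a)=B/(128m)$. Since $a\ge B/(256m)$, it gives $\mathbb P\in\mathrm{NIC}_0$ with

$$\mathbb P\ge\frac a{B+1}\,E\,\Pi_h\ge\frac1{512\,m}\,E\,\Pi_h .$$

Under $\mathbb P$ the test rejects with probability at least $1/(1024m)$. Take the infimum of $m$ over priors. ■

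The dependence on $B$ cannot be removed. Let $B$ be an integer and $\Lambda(\mathcal X)=2$. Split $\mathcal X$ into $B$ cells $A_i$ of equal mass, and take $h_i=B\chi_{A_i}-1$. The uniform prior gives $D\le2$. Yet the test which rejects when some cell holds two or more points has size at most $2/B$ and Poisson power $1-3e^{-2}>1/2$.

**5.2. Confidence sets.** We compare confidence sets by their probabilities of covering false values.

**Corollary 5.2.** *Let $B\ge1$, and let $\mathcal L$ be a family of finite non-atomic measures such that $\Lambda'\le(1+B)\Lambda$ for all $\Lambda,\Lambda'\in\mathcal L$. Let $\mathcal S$ be any sure confidence set of level $1-\delta$ on $\mathcal L$, where $0<\delta<1/(1024B^2)$. Put $\tau=4096(1+B)$.*

*There are Chebyshev statistics $T_\Lambda$, for the hypotheses $EN=\tau\Lambda$, such that $\mathcal S^*=\{\Lambda:T_\Lambda<(1+B)/\delta\}$ has the following properties.*

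(i) *It contains $\Lambda$ with probability at least $1-\delta$ under every NIC law of intensity $\tau\Lambda$.*

(ii) *Suppose $\mathcal S$ excludes $\Lambda$ with probability at least $1/2$ under the Poisson law of intensity $\Lambda'\in\mathcal L$. Then $\mathcal S^*$ excludes $\Lambda$ with probability at least $1-\delta$ under every NIC law of intensity $\tau\Lambda'$.*

**Proof** Fix $\Lambda$. Let $\mathcal H$ consist of the functions $d\Lambda'/d\Lambda-1$, for the measures $\Lambda'$ described in (ii). If there are none, take $Q=0$.

Otherwise apply Theorem 5.1(ii) to the test which rejects when $\Lambda\notin\mathcal S$. Since $1/(1024\delta)>B^2$, we get $D(\mathcal H)\ge1/(1024\delta)$. Replacing $\Lambda$ by $\tau\Lambda$ multiplies $D$ by $\tau$. Theorem 5.1(i), with $D_0=4(1+B)/\delta$, gives both claims. ■

**5.3. Binned data.** Suppose now that only the counts $X=(X_1,\dots,X_M)$ in a finite partition are observed. The NIC count vectors with mean $\lambda$ are exactly the $\mathbb N^M$-valued vectors with that mean and covariance $\operatorname{diag}(\lambda)$. Indeed, given such a vector, place $X_i$ independent points in the $i$-th bin, distributed according to the normalized intensity.

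Put $z_i(x)=(x_i-\lambda_i)/\sqrt{\lambda_i}$. The Chebyshev statistics are then $T_\lambda(x)=z(x)^\top Q_\lambda z(x)$, with $Q_\lambda\succeq0$ of trace at most one. The set $\{\lambda:T_\lambda<1/\delta\}$ is sure at level $1-\delta$. The next theorem is a converse.

**Theorem 5.3.** *Let $\Theta$ be any subset of $[1,\infty)^M$ and let $0<\delta<1/33$. For every non-randomized sure confidence set $\mathcal S$ of level $1-\delta$ on $\Theta$, there are Chebyshev statistics $T_\lambda$ such that*

$$\mathcal S(x)\supset\{\lambda\in\Theta:T_\lambda(x)<1/(33\delta)\}\qquad\text{for every }x\in\mathbb N^M .$$

**Proof** Fix $\lambda$ and let $\nu$ be a prior on $\{x:\lambda\notin\mathcal S(x)\}$. Put

$$m=E_\nu z,\qquad S=E_\nu zz^\top,\qquad\kappa=\max\{1,\|S\|_{op}\},\qquad\gamma=\frac1{32\kappa}.$$

We seek a law $\nu'$ on $\mathbb N^M$ such that $(\gamma\nu+\nu')/(1+\gamma)$ is NIC with mean $\lambda$. Under $\nu'$, the vector $z$ must have mean $-\gamma m$ and covariance $I+W$, where

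$$W=\gamma I-\gamma S-\gamma^2mm^\top.$$

Since $mm^\top\preceq S$, we have $\|W\|_{op}\le1/16$ and $\gamma|m_i|\le1/32$. The off-diagonal part $W^\circ$ of $W$ has norm at most $1/8$.

The operator norm is submultiplicative for entrywise products. Hence the matrix $(\sin2\pi W^\circ_{ij})$ has norm at most $\sinh(\pi/4)<1$, and adding $I$ to it gives a correlation matrix. By Sheppard's formula, the signs $s_i$ of a Gaussian vector with these correlations satisfy $Es_is_j=4W_{ij}$ for $i\ne j$.

Given the signs, draw independent non-negative integers $X_i$ with

$$\text{mean }\ \lambda_i+\sqrt{\lambda_i}\,(s_i/2-\gamma m_i)>0,\qquad\text{variance }\ \lambda_i(3/4+W_{ii})>1/4 .$$

This is possible. For any positive mean, rounding to the neighbouring integers gives variance at most $1/4$. Two-point laws on $\{0,L\}$ give arbitrarily large variance, and mixtures give every value in between. The resulting law $\nu'$ has the required moments.

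The coverage of $\mathcal S$ now gives $\delta\ge\gamma/(1+\gamma)\ge1/(33\kappa)$. As $\delta<1/33$, this means $\|S\|_{op}\ge1/(33\delta)$. Since $\nu$ was arbitrary, Lemma 3.3 provides $Q_\lambda$ with $T_\lambda(x)\ge1/(33\delta)$ whenever $\lambda\notin\mathcal S(x)$. ■

## 6. Estimation of the Intensity

We return to unbinned data. Let $\mathcal B=\{h:|h|\le1\}$, which corresponds to the intensities between $0$ and $2\Lambda$. The loss is an arbitrary seminorm $\|\cdot\|$ on a vector space containing $L^\infty(\Lambda)$. Estimators take values in that space, and their losses are assumed measurable.

An *accuracy profile* is a function $\rho:\mathcal B\to(0,\infty]$ with $\rho(0)<\infty$ whose sublevel sets are convex and symmetric about $0$. Thus $\rho(0)\le\rho(sh)\le\rho(h)$ for $|s|\le1$. We say that $\rho$ is *attainable at level $\delta$* if some estimator satisfies

$$\mathbb P\big(\|\hat h-h\|>\rho(h)\big)\le\delta\qquad\text{for all }h\in\mathcal B\text{ and }\mathbb P\in\mathrm{NIC}_h .$$

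A profile that is constant on one class and infinite outside it describes a minimax problem. A general profile describes adaptation to a nested family of classes.

**Theorem 6.1.** *Let $\rho$ be an accuracy profile and let $0<\delta\le1/4$.*

(i) *If $D(\{h\in\mathcal B:\|h\|>\rho(h)\})\ge1/\delta$, then $6\rho$ is attainable at level $\delta$. The estimator nearly minimizes $\rho$ over a Chebyshev set $\{g\in\mathcal B:T(g)<2/\delta\}$.*

(ii) *If $\rho$ is attainable at level $\delta$, then $D(\{h\in\mathcal B:\|h\|>50\rho(h)\})\ge1/\delta$.*

**Proof** (i) By Lemma 3.3 there is $Q\in\mathcal Q$ such that

$$v\in\mathcal B,\quad|v|_Q^2<1/\delta\quad\Longrightarrow\quad\|v\|\le\rho(v).\tag{4}$$

For $j\ge0$ let $K_j=\{\rho\le2^j\rho(0)\}$, and fix a countable list that is dense in $K_j$ for the norm of $L^2(\Lambda)$. Take the least $j$ whose list contains some $g$ with $T(g)<2/\delta$, and let $\hat h$ be the first such $g$. If there is none, put $\hat h=0$.

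Let $h$ be the true value, with $\rho(h)<\infty$. Let $j$ be the least index with $h\in K_j$, so that $2^j\rho(0)\le2\rho(h)$. By (2), $T(h)<2/\delta$ with probability at least $1-\delta$.

On this event, density and (3) show that $\hat h\in K_j$ and $T(\hat h)<2/\delta$. Then $v=(\hat h-h)/(2\sqrt2)$ lies in $K_j$, and $|v|_Q^2<1/\delta$ by (3). Now (4) gives

$$\|\hat h-h\|\le2\sqrt2\,\rho(v)\le4\sqrt2\,\rho(h)<6\rho(h).$$

(ii) We first prove the following statement.

> $(\ast)$ If $\mathcal H\subset\mathcal B$ is symmetric and $D(\mathcal H)<1/\delta$, no test has size at most $\delta$ on $\mathrm{NIC}_0$ and power at least $1-\delta$ at $\Pi_{h/25}$ for every $h\in\mathcal H$.

Take a prior on $\mathcal H$ with $\|Eh\otimes h\|_{op}<1/\delta$, and multiply $h$ by an independent fair sign. Then $h/25$ has mean zero, and its kernel has norm at most $1/(625\delta)$. For $a=2\delta$ we have $a/(1-a)\le4\delta$, and $4/625<1/128$. So Proposition 4.3 applies, and such a test would have size at least $2\delta(1-\delta)>\delta$. This proves $(\ast)$.

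Now let $\hat h$ attain $\rho$, and reject when $\|\hat h\|>\rho(0)$. This test has size at most $\delta$. If $\|h\|>50\rho(h)$, then $g=h/25$ satisfies $\|g\|>\rho(g)+\rho(0)$, so the power at $\Pi_g$ is at least $1-\delta$. The claim follows from $(\ast)$. ■

Let $K\subset\mathcal B$ be non-empty, convex and symmetric. Let $r_{\rm est}$ be the infimum of the constant radii attainable on $K$ at level $\delta$. Let $r_{\rm test}$ be the infimum of the $r$ for which $h=0$ can be tested against $\{h\in K:\|h\|>r\}$ with both errors at most $\delta$, under all NIC laws. Finally put

$$\omega=\sup\big\{r\ge0:\ D(\{h\in K:\|h\|>r\})<1/\delta\big\},\qquad\sup\emptyset=0 .$$

**Corollary 6.2.** *For every such $K$, every seminorm and every $0<\delta\le1/4$,*

$$\omega/25\le r_{\rm test}\le2\,r_{\rm est}\le12\,\omega .$$

**Proof** The first inequality is $(\ast)$. For the second, take an estimator of radius $r$ and reject when $\|\hat h\|>r$. For the third, apply Theorem 6.1(i) with $\rho$ equal to any $r>\omega$ on $K$ and infinite elsewhere. ■

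For the mean square error, define

$$\Omega^2=\sup\big\{E_\nu\|h\|^2:\ \nu\text{ a prior on }K,\ \|E_\nu h\otimes h\|_{op}\le1\big\}.$$

**Theorem 6.3.** *For every such $K$ and every seminorm,*

$$\frac{\Omega^2}{864}\le\inf_{\hat h}\ \sup_{h\in K}\ \sup_{\mathbb P\in\mathrm{NIC}_h}E\|\hat h-h\|^2\le14\,\Omega^2 .$$

**Proof** Let $\hat h$ have maximal risk $R$. Take a prior as in the definition of $\Omega$, symmetrize it, and put $g=h/12$. The kernel of $g$ has norm at most $1/144$, so Proposition 4.3 applies with $a=1/2$.

Under the Cox law directed by $g$, the risk bound at $0$ therefore gives $E\|\hat h\|^2\le2R$. The risk bounds at the Poisson laws give $E\|\hat h-g\|^2\le R$. Hence $E\|g\|^2\le6R$, which is the lower bound.

For the upper bound we may assume $0<\Omega<\infty$, since $\Omega=0$ forces the seminorm to vanish on $K$. Given any prior on $K$, put $\kappa=\|Eh\otimes h\|_{op}$. Scaling $h$ by $(1+\kappa)^{-1/2}$ shows that $E\|h\|^2\le\Omega^2(1+\kappa)$. Lemma 3.3 with $c(h)=\|h\|^2/\Omega^2-1$ then gives $Q$ such that

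$$\|v\|^2\le\Omega^2(1+|v|_Q^2)\qquad\text{for all }v\in K .$$

Let $\hat h$ be the first element of a countable dense list in $K$ with $T(\hat h)<\inf_KT+1$. Then $v=(\hat h-h)/2$ lies in $K$, and $|v|_Q^2\le T(h)+1/2$ by (3). By (2), $E\|\hat h-h\|^2\le4\Omega^2(1+2+1/2)=14\Omega^2$. ■

## 7. Applications

Let $\Lambda$ be $n$ times Lebesgue measure on $[0,1]^d$. Let $0<\delta\le1/4$ and put $t=n\delta$. Call a random $h\in\mathcal B$ *hidden* if

$$E\Big(\int hf\,dx\Big)^2\le\frac1t\int f^2dx\qquad\text{for all }f .$$

This says exactly that $\|Eh\otimes h\|_{op}\le1/\delta$ on $L^2(\Lambda)$.

Corollary 6.2 gives two rules, each valid up to an absolute constant. An almost sure lower bound on $\|h\|$ for one hidden $h\in K$ bounds $r_{\rm est}$ from below; use $h/2$ to get strict inequalities. An upper bound on $E\|h\|$ for all finitely valued hidden $h\in K$ bounds $r_{\rm est}$ from above.

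**7.1. Expected counts in regions.** Take $K=\mathcal B$ and $\|h\|=\sup_{A\in\mathcal C}|\int_Ah\,dx|$. The uniform error for the expected counts $EN(A)$, $A\in\mathcal C$, is then $n\|\hat h-h\|$.

**Theorem 7.1.** *For $t\ge t_0(d)$ the following hold, with constants depending only on $d$.*

(i) *If $d\ge2$ and $\mathcal C$ is a class of convex sets containing all half-spaces, then $r_{\rm est}\asymp t^{-1/(d+1)}$.*

(ii) *If $\mathcal C$ is the class of axis-parallel boxes, then $r_{\rm est}\asymp t^{-1/2}(\log t)^d$.*

**Proof** If $h$ is hidden and $\mathcal P$ is a finite partition of the cube, then

$$E\Big(\sum_{R\in\mathcal P}\Big(\int_Rh\,dx\Big)^2\Big)^{1/2}\le t^{-1/2}.\tag{5}$$

(i) The boundary of a convex set meets $O(2^{j(d-1)})$ dyadic cubes of side $2^{-j}$. So, up to a remainder of volume $O(2^{-J})$, the part of the set in $[0,1]^d$ is a disjoint union of dyadic cubes, with $O(2^{j(d-1)})$ of them at each level $j\le J$. The Cauchy–Schwarz inequality and (5) give

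$$E\|h\|\le C\big(2^{J(d-1)/2}t^{-1/2}+2^{-J}\big).$$

Choosing $2^J\asymp t^{1/(d+1)}$ proves the upper bound.

For the lower bound, subtract from $\chi_{[0,1]}$ its projection in $L^2[-1,1]$ on the polynomials of degree at most $d$. Scale the result and extend it by zero, to obtain $\psi$ with $|\psi|\le1$. Then $\int_0^1\psi>0$, and the vanishing moments give $|\hat\psi(u)|^2\le C|u|^{d-1}$.

Write $x=(x',x_d)$. For $w\le1/4$ let

$$h(x)=\psi\big((x_d-a\cdot x'-b)/w\big),$$

with $a$ uniform on $[0,1/(4d)]^{d-1}$ and $b$ independent and uniform on $[1/4,1/2]$. The integral of $h$ over the part of the cube where $x_d\ge a\cdot x'+b$ is $w\int_0^1\psi$.

Extend $f$ by zero outside the cube. Plancherel's formula in $b$, followed by the substitution $\zeta=-\eta a$, gives

$$\iint\Big(\int hf\,dx\Big)^2da\,db=\iint w^2|\hat\psi(w\eta)|^2|\eta|^{1-d}\,|\hat f(\zeta,\eta)|^2\,d\zeta\,d\eta\le Cw^{d+1}\int f^2dx,$$

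where $(a,b)$ runs over $\mathbb R^d$. Hence $h$ is hidden for $w=c\,t^{-1/(d+1)}$.

(ii) Up to volume $2d\,2^{-J}$, a box is a disjoint union of dyadic boxes, with at most $2^d$ of them for each vector of levels in $\{0,\dots,J\}^d$. By (5),

$$E\|h\|\le2^d(J+1)^dt^{-1/2}+2d\,2^{-J}.$$

Take $J=\lceil\log_2t\rceil$.

For the lower bound let $L=\lfloor t^{1/(2d)}\rfloor$ and $g(u)=\sum_{m=1}^L\sin2\pi mu$. Put

$$h(x)=t^{-1/2}\prod_{i=1}^dg(x_i-\theta_i),$$

with $\theta$ uniform on the cube. Then $|h|\le1$, and $h$ is hidden by Parseval's identity. The set $\prod_i[\theta_i,\theta_i+1/2]$, taken modulo one, is a union of at most $2^d$ boxes. The integral of $h$ over it is

$$t^{-1/2}\Big(\sum_{m\le L,\ m\text{ odd}}\frac1{\pi m}\Big)^d\asymp t^{-1/2}(\log t)^d .$$

This proves the lower bound. ■

So half-spaces are already as hard as all convex sets. For $d=1$, the logarithm in (ii) is the Rademacher–Menshov factor, which Narayanan (2018) showed to be necessary for the maximum of a pairwise independent walk. The lower bounds above apply to every estimator, not only to the observed counts.

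**7.2. Hölder intensities.** Let $d=1$ and $\|h\|^2=\int h^2dx$. For $0<\alpha\le1$ put

$$K_\alpha=\{h\in\mathcal B:|h(x)-h(y)|\le|x-y|^\alpha\text{ for all }x,y\}.$$

**Theorem 7.2.** *Fix $0<\alpha_1<\alpha_2\le1$. For $t\ge t_0$ the following hold, with $t_0$ and all constants depending only on $\alpha_1,\alpha_2$.*

(i) *For each $\alpha\in[\alpha_1,\alpha_2]$, on $K_\alpha$ we have $r_{\rm test}\asymp r_{\rm est}\asymp t^{-\alpha/(2\alpha+1)}$.*

(ii) *One estimator attains the radii $A\,(t/\log t)^{-\alpha/(2\alpha+1)}$ at level $\delta$ on all the classes $K_\alpha$, $\alpha\in[\alpha_1,\alpha_2]$, if $A$ is a large enough constant. No estimator does so if $A$ is a small enough constant.*

**Proof** We begin with (ii). Put $u=t/\log t$. Let $\rho(h)$ be the least value of $Au^{-\alpha/(2\alpha+1)}$ over the $\alpha\in[\alpha_1,\alpha_2]$ with $h\in K_\alpha$, and let it be infinite if there are none. The classes are nested, so $\rho$ is an accuracy profile.

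Let $P_j$ be the projection on the step functions of the $j$-th dyadic partition. With $J=\lceil\log_2t\rceil$, put

$$Q=\frac1{J+1}\sum_{j=0}^J2^{-j}P_j,$$

which has trace one. Suppose that $A\ge2$, $h\in K_\alpha$ and $\|h\|>r=Au^{-\alpha/(2\alpha+1)}$. Choose $j\le J$ with $u^{1/(2\alpha+1)}\le2^j<2u^{1/(2\alpha+1)}$. Then $\|h-P_jh\|\le2^{-j\alpha}\le r/2$, and so

$$|h|_Q^2\ge\frac{n\,r^2}{4(J+1)2^j}\ge\frac{nA^2}{8(J+1)u}\ge\frac1\delta$$

for a large constant $A$. Hence $D(\{\|h\|>\rho(h)\})\ge1/\delta$, and Theorem 6.1(i) gives the positive statement.

For the negative statement, consider the integers $m$ of the form $m=u^{1/(2\alpha+1)}/100$ with $\alpha=\alpha(m)\in[\alpha_1,\alpha_2]$. Put

$$h_m(x)=\sqrt{2m/u}\,\sin2\pi mx .$$

The $\alpha$-Hölder constant of $h_m$ is at most $2\pi\sqrt{2m^{2\alpha+1}/u}<1$. So $h_m\in K_{\alpha(m)}$, and $\|h_m\|=u^{-\alpha/(2\alpha+1)}/10$.

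Choose $m$ with probability $1/(mS)$, where $S=\sum1/m\asymp\log t$. By Bessel's inequality,

$$E\Big(\int h_mf\,dx\Big)^2\le\frac1{Su}\int f^2dx\le\frac Ct\int f^2dx .$$

For a small constant $s$, the random function $sh_m$ therefore has $\|E\,(sh_m)\otimes(sh_m)\|_{op}<1/\delta$. If $A<s/500$, it also satisfies $\|sh_m\|>50\rho(sh_m)$. By Theorem 6.1(ii), $\rho$ is not attainable.

For (i), repeat both arguments with $u=t$. In the upper bound use the single operator $Q=2^{-j}P_j$. In the lower bound use the integers $m$ between $t^{1/(2\alpha+1)}/200$ and $t^{1/(2\alpha+1)}/100$, for which $S\asymp1$. Corollary 6.2 transfers the result to $r_{\rm test}$. ■

Both conclusions differ from the Poisson case. There, adaptation in quadratic loss costs no logarithm (Reynaud-Bouret, 2003), and testing is faster than estimation (Fromont et al., 2011).

## 8. Further Comments

The lower bounds use only NIC laws, while the upper bounds use only a variance inequality. So knowing the pair correlation exactly is worth, up to constants, no more than knowing that inequality. Nor do the lower bounds come from heavy tails: each process built in Section 4 is a dependent thinning of a Poisson process, and its counts have all moments.

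The Chebyshev set of Theorem 6.1 contains no unknown variance. For a finite set of alternatives, its basis and weights are the solution of a semidefinite program.

The numerical constants have not been optimized. For unbinned data, the estimation results require convexity and symmetry. Theorem 5.1 still gives lower bounds for other classes of bounded perturbations, such as monotone intensities, but we have not proved that those bounds are attained.
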